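# The Complexity of Multilevel Monte Carlo Approximation of Distribution Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution function of an uncertain system output is usually computed from a hierarchy of approximations. Suppose that this hierarchy has weak rate $\alpha$ for the antiderivative of the distribution function, strong rate $\beta/2$ in $L^p$ with $2\le p<\infty$, and cost rate $\gamma$. We determine, up to logarithmic factors, the smallest worst-case sampling cost of approximating a distribution function of Hölder regularity $r>0$ uniformly on an interval with root mean squared error $\varepsilon$. The result holds for all rates and for all derivatives of order less than $r$. It also holds, with the same exponent, for the joint distribution function of a vector-valued output in any dimension. For the distribution function with $p=2$ and $r\ge2$, the optimal cost exponent equals $2$ if and only if $\beta\ge2\gamma$, and the cost is $\mathcal O(\varepsilon^{-2})$ if $\beta>2\gamma$. In the same setting, estimators that fix the level of each sample before seeing it, as standard multilevel estimators do, can reach the exponent $2$ if and only if $\beta\ge3\gamma$. The optimal algorithm splits the distribution function into scales and refines samples near the nodes that earlier rounds have left unresolved.

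**Key words.** multilevel Monte Carlo, distribution function, density, quantiles, selective refinement, lower bounds

**AMS subject classifications.** 65C05, 65Y20, 62G05, 62L05

## 1. Introduction

The cumulative distribution function (CDF) $F(\vartheta)=\mathbb P(Q\le\vartheta)$ of an uncertain system output $Q$ determines its failure probabilities, its quantiles, and its density. When $Q$ is derived from a stochastic or random differential equation, one can only sample approximations $Q_\ell$ with discretization parameters $h_\ell$. Such a hierarchy is customarily described by a weak error of order $h_\ell^\alpha$, a strong error of order $h_\ell^{\beta/2}$, and a cost of order $h_\ell^{-\gamma}$. If $\beta>\gamma$, the multilevel Monte Carlo method [9, 14] computes the expectation of a bounded Lipschitz function of $Q$ with root mean squared error $\varepsilon$ at cost $\mathcal O(\varepsilon^{-2})$. Here we ask what it costs to compute $F$ to the same accuracy, uniformly on an interval. We say that a cost has exponent $\chi$ if it is of order $\varepsilon^{-\chi}$ up to logarithmic factors.

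Three general constructions are in use. The first applies the multilevel method to the indicator function. For a bounded density and a mean square strong error bound, the variance then decays like $h_\ell^{\beta/3}$ [2], which gives the exponent $2$ for $\beta\ge3\gamma$. Giles, Nagapetyan, and Ritter [11, 12] smooth the indicator. For $F\in C^r$, $\beta\ge\gamma$, and typical weak rates, they obtain the exponent $2+2\gamma/(\beta r)$. Krumscheid and Nobile [16] approximate the parametric expectation $\mathbb E((\vartheta-Q)^+)$ and differentiate it, so that their rate hypotheses concern only a fixed family of Lipschitz functions. Their sampling cost has exponent $2+2/r$ in the same regime; see also [3]. We are not aware of matching lower bounds for any of these results. Vector-valued outputs, CDFs of low regularity, and tuning without known constants are listed as open problems in [16, section 5].

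More is known for a single threshold $\vartheta$. Selective refinement [6, 7, 13] spends fine discretizations on samples close to $\vartheta$ and can recover the complexity of a Lipschitz functional. For the whole CDF this idea seems to offer nothing, because every sample is close to some threshold. Other remedies, such as conditional expectations and path branching, need structure beyond the three rates; they are surveyed in [10].

In this work we find the exact exponent of the worst-case sampling cost under the hypotheses of [16], imposed on a neighborhood of the interval. We allow arbitrary rates, any Hölder regularity $r>0$, strong errors in $L^p$ for $2\le p<\infty$, and derivatives of order $m<r$. For the joint CDF of an output in $\mathbb R^d$, the exponent is independent of $d$ and the sampling cost is polynomial in $d$. We also find the exact exponent for *nonselective* algorithms, which choose the level of a sample before seeing any of its values. This class contains the estimators of [11, 12, 16] and the continuation algorithm of [3].

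The two exponents differ. For the CDF with $p=2$ and $r\ge2$, the exponent $2$ is attainable exactly when $\beta\ge2\gamma$, whereas nonselective algorithms need $\beta\ge3\gamma$. For $\alpha=\beta=\gamma$ the optimal exponent is $2+1/r$, and the exponent $2+2/r$ of [16] is the best nonselective one. Selection helps because the discretization error may be concentrated near a few thresholds but cannot be concentrated near most of them. A cheap simulation therefore resolves half of the thresholds, and the next simulation can be directed at the other half.

Several ingredients are borrowed. We use the smoothing of [11] at all dyadic scales, in the manner of chaining [5]; a splitting of a payoff into a smooth and a localized part appears in [1]. The randomized telescoping sum is the coupled sum of [17], here with probabilities that depend on the sample. Discarding half of the candidates in each round is familiar from bandit problems [8], as is the change of measure in the lower bound [15].

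Section 2 introduces the setting and the estimators and proves the upper bounds. Section 3 proves the matching lower bounds. In section 4 we evaluate the exponents and treat quantiles and unknown regularity. Section 5 concludes.

## 2. Approximation of distribution functions on compact sets

Let $Q,Q_0,Q_1,\dots$ be $\mathbb R^d$-valued random variables on one probability space. We call their joint law a *hierarchy*. Set $h_\ell=2^{-\ell}$, $\Theta=[0,1]^d$, and $\mathbf 1=(1,\dots,1)$, and let $|\cdot|$ be the maximum norm. Inequalities between vectors are understood componentwise. With $F(\vartheta)=\mathbb P(Q\le\vartheta)$, define

$$
z(\vartheta,y):=\max_{1\le i\le d}(y_i-\vartheta_i),\qquad F_\vartheta(t):=F(\vartheta+t\mathbf 1)=\mathbb P\big(z(\vartheta,Q)\le t\big).
$$

The function $z$ is $1$-Lipschitz in each argument. We approximate $F^{(m)}(\vartheta):=F_\vartheta^{(m)}(0)$ on $\Theta$. For $m=0$ this is the joint CDF, and for $d=m=1$ it is the density.

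Fix $\alpha,\beta,\gamma,r,K>0$, $p\in[2,\infty)$, and an integer $0\le m<r$. We write

$$
k:=\lceil r\rceil-1,\qquad \rho:=\min(r,1),\qquad p':=\frac p{p-1},\qquad \kappa:=\frac{2\gamma}\beta .
$$

The constants in $\lesssim$ and $\gtrsim$ depend only on these parameters, and in particular not on $d$.

**Assumption A1.** *For all $\ell\in\mathbb N_0$ and $\vartheta\in\Theta$ the following hold:*

(i) *$\big|\mathbb E\big((t-z(\vartheta,Q))^+-(t-z(\vartheta,Q_\ell))^+\big)\big|\le Kh_\ell^\alpha$ for all $|t|<1$;*

(ii) *$\mathbb E(|Q-Q_\ell|^p)^{1/p}\le Kh_\ell^{\beta/2}$;*

(iii) *on $(-1,1)$, the derivatives of $F_\vartheta$ up to order $k$ exist and are bounded by $K$, and $F_\vartheta^{(k)}$ is $(r-k)$-Hölder continuous with constant $K$.*

*Remark 2.1.* For $d=1$ and $p=2$ this is the setting of [16, Corollary 4.1] on the interval $[-1,2]$. Indeed, the variance hypothesis there makes $\min(Q_\ell,2)$ converge in $L^2$ at rate $h_\ell^{\beta/2}$. By the weak hypothesis, the limit has the same CDF as $Q$ on $(-1,2)$. The truncated hierarchy therefore satisfies Assumption A1. No regularity is required of the laws of the $Q_\ell$.

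An *algorithm* has access to independent copies of $(Q_\ell)_{\ell\ge0}$. A query of a copy at level $\ell$ returns its values $Q_0,\dots,Q_\ell$ and costs $h_\ell^{-\gamma}$. Charging separately for the coarser values would change only a constant. Queries may depend on all earlier answers and on an independent random seed. After almost surely finitely many queries, the algorithm returns a function $\hat F$, whose error is

$$
\operatorname{MSE}(\hat F):=\mathbb E\Big(\sup_{\vartheta\in\Theta}\big|\hat F(\vartheta)-F^{(m)}(\vartheta)\big|^2\Big).
$$

An algorithm is *nonselective* if it queries each copy at most once.

Let $\mathfrak C(\varepsilon)$ be the infimum of the worst-case expected cost over all algorithms that achieve $\operatorname{MSE}(\hat F)\le\varepsilon^2$ for every hierarchy satisfying Assumption A1. Let $\mathfrak C^\circ(\varepsilon)$ be the same infimum over nonselective algorithms. As in [3], only the cost of generating samples is counted; see Remark 2.2.

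We now define the exponents. For $\varepsilon\in(0,1)$ and $(s,h)\in(0,1]^2$, put

$$
\mu:=\varepsilon s^m,\qquad \omega:=s^\rho,\qquad x:=h^{\beta/2}/s .
$$

We call $(s,h)$ *admissible* for $\varepsilon$ if

$$
\mu\le s^r,\qquad \mu s\le h^\alpha,\qquad \mu\le x\,\omega^{1/p'} .\tag{1}
$$

A perturbation of $F$ of width $s$ and height $\mu$ changes $F^{(m)}$ by about $\varepsilon$. The conditions (1) express that Assumption A1 allows it to remain invisible on all levels coarser than $h$. They imply $\mu\le\omega$. Introduce the three sample sizes

$$
u:=\min\Big\{\frac1\mu,\Big(\frac x\mu\Big)^{p'}\Big\},\qquad
v:=\frac\omega{\mu^2}\min\{1,x^2\},\qquad
v^\circ:=\frac\omega{\mu^2}\min\{1,x^2\omega^{-2/p}\}.\tag{2}
$$

The substitution $s=\varepsilon^a$, $h=\varepsilon^b$ turns the admissible set into a compact polygon that contains the origin and does not depend on $\varepsilon$. Taking maxima over admissible pairs, we can therefore define exponents independent of $\varepsilon$ by

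$$
\max h^{-\gamma}u=\varepsilon^{-\chi_u},\qquad
\max h^{-\gamma}v=\varepsilon^{-\chi_v},\qquad
\max h^{-\gamma}v^\circ=\varepsilon^{-\chi^\circ},\qquad
\chi:=\max(\chi_u,\chi_v).\tag{3}
$$

Closed forms are given in section 4.

We always have $2\le\chi\le\chi^\circ$. The first inequality follows by taking $s=h=1$. For the second, note that $v\le v^\circ$ and $1/\mu\le\omega/\mu^2$. Moreover, $y:=x\omega^{1/p'}/\mu\ge1$ satisfies

$$
(x/\mu)^{p'}=y^{p'}/\omega\le y^2/\omega=\omega\mu^{-2}x^2\omega^{-2/p},
$$

so that $u\le v^\circ$.

### 2.1. Decomposition into scales

Choose $\eta\in C_c^\infty(-1,1)$ with integral $1$ and vanishing moments of orders $1,\dots,k$. Put $G(t):=\int_t^\infty\eta$, $s_j:=2^{-j}$, and

$$
\Gamma_j(\vartheta,y):=(-8/s_j)^m\,G^{(m)}\big(8z(\vartheta,y)/s_j\big),\qquad \Gamma_{-1}:=0 .
$$

For $b=s_j/8$ we have $\mathbb E\,G((z(\vartheta,Q)-t)/b)=\int\eta(t')F_\vartheta(t+bt')\,dt'$. Differentiating $m$ times at $t=0$ and applying Taylor's theorem gives

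$$
\big|\mathbb E\,\Gamma_j(\vartheta,Q)-F^{(m)}(\vartheta)\big|\lesssim s_j^{r-m}.\tag{4}
$$

Consider the nested grids $\Theta_j:=\Theta\cap\frac18s_j^{k+2}\mathbb Z^d$. Their cardinalities $n_j$ satisfy $\ln(2n_j)\lesssim d(j+1)$. Let $[\vartheta]_j$ be $\vartheta$ rounded down to $\Theta_j$. For $\theta\in\Theta_j$ define

$$
g_{j,\theta}:=c_0s_j^m\big(\Gamma_j(\theta,\cdot)-\Gamma_{j-1}([\theta]_{j-1},\cdot)\big).
$$

Here $c_0>0$ depends only on $\eta$ and $m$, and is so small that $|g_{j,\theta}|\le1$ and $g_{j,\theta}$ is $1/s_j$-Lipschitz. Replacing $\vartheta$ by $[\vartheta]_J$ changes $\Gamma_J$ by $\mathcal O(s_J^{k+1-m})$, and $k+1\ge r$. Hence (4) and telescoping yield

$$
\sup_{\vartheta\in\Theta}\Big|F^{(m)}(\vartheta)-c_0^{-1}\sum_{j=0}^Js_j^{-m}\,\mathbb E\,g_{j,[\vartheta]_j}(Q)\Big|\lesssim s_J^{r-m}.\tag{5}
$$

Until the end of the proof of Proposition 2.2 we fix $j$ and write

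$$
s=s_j,\qquad \omega=s^\rho,\qquad n=n_j,\qquad g_\theta=g_{j,\theta},\qquad x_\ell=h_\ell^{\beta/2}/s .
$$

Let $\zeta_\theta:=|z(\theta,\cdot)|$ if $j\ge1$, and $\zeta_\theta:=0$ if $j=0$. Hypothesis (iii) implies

$$
\mathbb P(\zeta_\theta(Q)\le t)\lesssim t^\rho\qquad\text{for all }t\ge s.\tag{6}
$$

**Lemma 2.1.** *Suppose that Assumption A1 holds, and let $\theta\in\Theta_j$.*

(a) *For all $y,y'\in\mathbb R^d$ we have $|g_\theta(y)-g_\theta(y')|\le3|y-y'|/(s+\zeta_\theta(y))$.*

(b) *We have $|\mathbb Eg_\theta(Q_\ell)-\mathbb Eg_\theta(Q)|\lesssim h_\ell^\alpha/s$ and $\mathbb E(g_\theta(Q_\ell)^2)\lesssim\omega+h_\ell^\alpha/s$.*

(c) *If $x_\ell\le\omega^{1/p}$, then $\mathbb E(|g_\theta(Q_\ell)-g_\theta(Q)|^i)\lesssim x_\ell^i\,\omega^{1-i/p}$ for $i=1,2$.*

*Proof.* We first note that

$$
g_\theta(y)=0\quad\text{whenever}\quad\zeta_\theta(y)\ge s/2.\tag{7}
$$

In that case $j\ge1$. Since $|\theta-[\theta]_{j-1}|\le s/4$, the number $z([\theta]_{j-1},y)$ has the sign of $z(\theta,y)$ and modulus at least $s_{j-1}/8$. The two terms defining $g_\theta(y)$ are therefore equal.

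(a) If $\zeta_\theta(y)\le2s$, the Lipschitz bound suffices. Otherwise $g_\theta(y)=0$, and $g_\theta(y')\ne0$ forces $|y-y'|\ge\zeta_\theta(y)-s\ge(s+\zeta_\theta(y))/3$.

(b) Let $H$ be smooth and zero on $[1,\infty)$, with $H''$ supported in $(-1,1)$. Then $H(t')=\int H''(t)(t-t')^+dt$, so hypothesis (i) gives

$$
\big|\mathbb E\big(H(z(\vartheta,Q_\ell))-H(z(\vartheta,Q))\big)\big|\le Kh_\ell^\alpha\|H''\|_{L^1}.
$$

Both terms of $g_\theta$ are of this form with $\|H''\|_{L^1}\lesssim1/s$, which proves the first bound. The second is trivial for $j=0$. For $j\ge1$, take $0\le H\le1$ supported in $[-s,s]$ and equal to $1$ on $[-s/2,s/2]$, with $\|H''\|_{L^1}\lesssim1/s$. Then $g_\theta^2\le H(z(\theta,\cdot))$ by (7), and (6) applies.

(c) With $D=|Q-Q_\ell|$, (7) gives

$$
|g_\theta(Q_\ell)-g_\theta(Q)|^i\le(D/s)^iI(\zeta_\theta(Q)\le2s)+2^iI(D>s).
$$

By the inequalities of Hölder and Markov, the expectation is $\lesssim x_\ell^i\omega^{1-i/p}+x_\ell^p$. The second term is at most the first when $x_\ell\le\omega^{1/p}$. ∎

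### 2.2. A selective estimator

We now estimate all $\mathbb Eg_\theta(Q)$, $\theta\in\Theta_j$, with an accuracy parameter $0<\nu\le\omega$. Two variants are treated together. For a nonempty set $A\subset\Theta_j$ of *active* nodes, put

$$
\begin{aligned}
&\text{selective:}&&\lambda:=1,&&M_A(y):=\frac1{\omega|A|}\sum_{\theta\in A}\Big(1+\frac{\zeta_\theta(y)}s\Big)^{-2};\\
&\text{nonselective:}&&\lambda:=\omega^{1/p},&&M_A(y):=1 .
\end{aligned}
$$

The finest and coarsest levels are

$$
L:=\min\{\ell\ge0:\ h_\ell^\alpha\le\nu s\ \text{ or }\ x_\ell\omega^{1/p'}\le\nu\},\qquad
\ell_0:=\min\big\{L,\ \min\{\ell\ge0:x_\ell\le\lambda\}\big\}.
$$

Thus $x_{\ell_0}\gtrsim\lambda$, and $x_{\ell-1}\le\lambda$ for $\ell_0<\ell\le L$. With $w:=L+1$, define

$$
u_\ell:=\min\Big\{\frac1\nu,\Big(\frac{x_\ell}\nu\Big)^{p'}\Big\},\qquad
v_\ell:=\frac\omega{\nu^2}\min\Big\{1,\frac{x_\ell^2}{\lambda^2}\Big\},\qquad
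N:=\Big\lceil\frac\omega{\nu^2}+\frac{2w^2}\nu\Big\rceil .
$$

For one copy of the hierarchy, the refinement probabilities are $P_{\ell_0}:=1$ and

$$
P_\ell:=\min\Big\{P_{\ell-1},\ (\ell-\ell_0)^2\frac{x_\ell^2}{\lambda^2}M_A(Q_{\ell-1})+\frac{2w^2u_\ell}N\Big\},\qquad \ell_0<\ell\le L.\tag{8}
$$

Draw an independent uniform variable $U$ on $[0,1]$, and compute level $\ell\in\{\ell_0,\dots,L\}$ if and only if $U\le P_\ell$. Since $P_\ell$ is nonincreasing, this decision uses only values already computed. In the nonselective variant the $P_\ell$ are deterministic, so one query per copy suffices. Set

$$
\begin{gathered}
W_\ell:=\frac{I(U\le P_\ell)}{P_\ell},\qquad
Y_\theta:=g_\theta(Q_{\ell_0})+\sum_{\ell=\ell_0+1}^LW_\ell\big(g_\theta(Q_\ell)-g_\theta(Q_{\ell-1})\big),\\
\xi_\theta:=\max\Big\{-1,\min\Big\{1,\frac{Y_\theta}{N\nu}\Big\}\Big\}.
\end{gathered}
$$

Starting with $A=\Theta_j$, repeat the following round until $A$ is empty:

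1. Generate $N$ fresh independent copies $(\xi_\theta^{(i)})_{\theta\in A}$ of the vector $(\xi_\theta)_{\theta\in A}$.
2. Compute $V_\theta:=\sum_{i=1}^N(\xi^{(i)}_\theta)^2$ and $\bar V:=|A|^{-1}\sum_{\theta\in A}V_\theta$.
3. For each $\theta\in A$ with $V_\theta\le2\bar V$, accept the estimate $\hat g_\theta:=\nu\sum_{i=1}^N\xi_\theta^{(i)}$ and remove $\theta$ from $A$.

Each round removes at least half of the active nodes, so there are at most $\log_2(2n)$ rounds.

**Proposition 2.2.** *Under Assumption A1, both variants satisfy*

$$
\mathbb E\Big(\max_{\theta\in\Theta_j}|\hat g_\theta-\mathbb Eg_\theta(Q)|^2\Big)\lesssim\nu^2\ln(2n)^2,\tag{9}
$$

*and their expected cost is bounded by a constant times*

$$
\ln(2n)\sum_{\ell=\ell_0}^Lh_\ell^{-\gamma}\big((\ell-\ell_0+1)^2v_\ell+w^4u_\ell\big).\tag{10}
$$

*Proof.* Within a round we condition on the earlier rounds, so that $A$ is fixed. Sums over $\ell$ run from $\ell_0+1$ to $L$.

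*Step 1: Bias.* We have

$$
|\mathbb Eg_\theta(Q_L)-\mathbb Eg_\theta(Q)|\lesssim\nu,\qquad \mathbb E(g_\theta(Q_L)^2)\lesssim\omega .\tag{11}
$$

If $h_L^\alpha\le\nu s$, this is Lemma 2.1(b). Otherwise $x_L\le\nu\omega^{-1/p'}\le\omega^{1/p}$, and it follows from Lemma 2.1(c) with $i=1$, together with $g_\theta^2\le|g_\theta|$ and $\mathbb E|g_\theta(Q)|\lesssim\omega$.

Conditionally on the hierarchy, each $W_\ell$ has mean $1$. Hence $\mathbb EY_\theta=\mathbb Eg_\theta(Q_L)$.

To bound the effect of clipping, let $\Delta_\ell=|g_\theta(Q_\ell)-g_\theta(Q_{\ell-1})|$. The variable $Y_\theta$ has at most $w$ terms, and the first is bounded by $1\le N\nu/w$. Since $u_\ell$ is nonincreasing and $2w^2u_\ell\le N$, (8) gives $NP_\ell\ge2w^2u_\ell$. Therefore

$$
\mathbb E\big((|Y_\theta|-N\nu)^+\big)\le\sum_\ell\mathbb E\big((W_\ell\Delta_\ell-N\nu/w)^+\big)\le\sum_\ell\mathbb E\big(\Delta_\ell I(\Delta_\ell>2w\nu u_\ell)\big).
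$$

If $u_\ell=1/\nu$, the summand vanishes because $\Delta_\ell\le2$. Otherwise it is at most

$$
\mathbb E(\Delta_\ell^p)(2w\nu u_\ell)^{1-p}\lesssim x_\ell^p(w\nu)^{1-p}(x_\ell/\nu)^{-p}\le\nu/w .
$$

Together with (11), this proves

$$
|N\nu\,\mathbb E\xi_\theta-\mathbb Eg_\theta(Q)|\lesssim\nu .\tag{12}
$$

*Step 2: The second moment, averaged over the active nodes.* Summation by parts gives

$$
Y_\theta=g_\theta(Q_L)+\sum_\ell(W_\ell-W_{\ell-1})\big(g_\theta(Q_L)-g_\theta(Q_{\ell-1})\big).
$$

Conditionally on the hierarchy, $W_iW_\ell$ has mean $1/P_{\min(i,\ell)}$. The increments $W_\ell-W_{\ell-1}$ are thus conditionally centered and orthogonal, with variances $1/P_\ell-1/P_{\ell-1}$. Such a variance is zero unless $P_\ell$ equals the second entry in (8), in which case it is at most the reciprocal of that entry. Consequently,

$$
\mathbb E(Y_\theta^2)\le\mathbb E(g_\theta(Q_L)^2)+\sum_\ell\frac{\lambda^2}{(\ell-\ell_0)^2x_\ell^2}\,\mathbb E\Big(\frac{(g_\theta(Q_L)-g_\theta(Q_{\ell-1}))^2}{M_A(Q_{\ell-1})}\Big).\tag{13}
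$$

In the selective variant, Lemma 2.1(a) gives the pointwise bound

$$
\frac1{|A|}\sum_{\theta\in A}\frac{(g_\theta(Q_L)-g_\theta(Q_{\ell-1}))^2}{M_A(Q_{\ell-1})}\le9\omega\frac{|Q_L-Q_{\ell-1}|^2}{s^2},
$$

whose expectation is $\lesssim\omega x_\ell^2$. In the nonselective variant, Lemma 2.1(c) with $i=2$, applied at levels $\ell-1$ and $L$, bounds the last expectation in (13) by a constant times $x_\ell^2\omega^{1-2/p}$. In both cases its average over $A$ is $\lesssim\omega x_\ell^2/\lambda^2$. By (11) and (13),

$$
\frac1{|A|}\sum_{\theta\in A}\mathbb E(Y_\theta^2)\lesssim\omega,\qquad\text{and hence}\qquad \mathbb E\bar V\lesssim\frac\omega{N\nu^2}\le1.\tag{14}
$$

*Step 3: Accuracy of the accepted estimates.* Let $S_\theta=\sum_i(\xi_\theta^{(i)}-\mathbb E\xi_\theta)$. We use the elementary inequality $e^{t-t^2}\le1+t$ for $t\ge-1/2$; cf. [4]. Taking $t=\pm\xi_\theta^{(i)}/2$ and using independence, we get

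$$
\mathbb E\exp\big(|S_\theta|/2-V_\theta/4\big)\le2 .
$$

The variable $\bar V$ is a sum of $N$ independent variables in $[0,1]$. Since $e^{t/2}\le1+t$ on $[0,1]$, (14) gives $\mathbb Ee^{\bar V/2}\le e^{\mathbb E\bar V}\lesssim1$. The Cauchy–Schwarz inequality now yields

$$
\mathbb E\big(e^{|S_\theta|/4}I(V_\theta\le2\bar V)\big)\le\mathbb E\big(e^{|S_\theta|/4-V_\theta/8}\,e^{\bar V/4}\big)\lesssim1 .
$$

Let $S^*$ be the maximum over $\theta\in\Theta_j$ of $|S_\theta|$ in the round in which $\theta$ is accepted. The sizes of the active sets sum to at most $2n$. Summing the last bound over all rounds and active nodes therefore gives $\mathbb Ee^{S^*/4}\lesssim n$, whence $\mathbb E((S^*)^2)\lesssim\ln(2n)^2$. With (12), this proves (9).

*Step 4: Cost.* One round has expected cost at most $Nh_{\ell_0}^{-\gamma}+N\sum_\ell h_\ell^{-\gamma}\,\mathbb EP_\ell$. We claim that

$$
\mathbb EP_\ell\lesssim(\ell-\ell_0)^2x_\ell^2/\lambda^2+w^2u_\ell/N .\tag{15}
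$$

This is immediate in the nonselective variant. In the selective variant, (6) and $\rho\le1$ give

$$
\mathbb EM_A(Q)\lesssim\omega^{-1}\sum_{i\ge0}4^{-i}(2^is)^\rho\lesssim1 .
$$

On the event $|Q-Q_{\ell-1}|\le s$ we have $M_A(Q_{\ell-1})\le4M_A(Q)$. Its complement has probability $\lesssim x_\ell^2$, and there we use $P_\ell\le1$. This proves (15).

Finally, $\lambda\ge\nu^{1/p}$ and $p'\le2$ imply

$$
\nu^{-1}\min\{1,x_\ell^2/\lambda^2\}\le\nu^{-1}\min\{1,(x_\ell\nu^{-1/p})^{p'}\}=u_\ell .
$$

Hence $N\min\{1,x_\ell^2/\lambda^2\}\lesssim v_\ell+w^2u_\ell$. Since $x_{\ell_0}\gtrsim\lambda$, we obtain $N\lesssim v_{\ell_0}+w^2u_{\ell_0}$. For $\ell>\ell_0$, (15) gives $N\,\mathbb EP_\ell\lesssim(\ell-\ell_0)^2v_\ell+w^4u_\ell$. Summing over the rounds proves (10). ∎

Combining the scales gives the upper bounds.

**Theorem 2.3.** *For the hierarchies satisfying Assumption A1, all $d\in\mathbb N$, and $0<\varepsilon<e^{-1}$,*

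$$
\mathfrak C(\varepsilon)\lesssim d\,(d/\varepsilon)^{\chi}\ln(d/\varepsilon)^{3\chi+7},\qquad
\mathfrak C^\circ(\varepsilon)\lesssim d\,(d/\varepsilon)^{\chi^\circ}\ln(d/\varepsilon)^{3\chi^\circ+7}.
$$

*If $m=0$, $\rho\beta>2\gamma$, and $\chi_u<2$, then $\mathfrak C(\varepsilon)\lesssim d^3\varepsilon^{-2}$.*

*Proof.* Let $J$ be the largest integer with $s_J^{r-m}\ge\varepsilon$. For $0\le j\le J$ put

$$
\varepsilon_j:=\frac\varepsilon{d(j+1)^3},\qquad \nu_j:=\varepsilon_js_j^m\le s_j^r\le s_j^\rho .
$$

Run the procedure at scale $j$ with $\nu=\nu_j$, call its output $\hat g_{j,\theta}$, and set

$$
\hat F(\vartheta):=c_0^{-1}\sum_{j=0}^Js_j^{-m}\,\hat g_{j,[\vartheta]_j}.
$$

By (5), (9), and Minkowski's inequality,

$$
\operatorname{MSE}(\hat F)^{1/2}\lesssim s_J^{r-m}+\sum_{j=0}^J\varepsilon_j\,d(j+1)\lesssim\varepsilon .
$$

Replacing $\varepsilon$ by a small constant multiple achieves the required tolerance.

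For the cost, consider the selective variant at scale $j$. The pair $(s_j,h_\ell)$ is admissible for $\varepsilon_j$ if $\ell<L$ or $\ell=0$, and $u_\ell,v_\ell$ are the corresponding quantities in (2). If $L\ge1$, the products $h_L^{-\gamma}u_L$ and $h_L^{-\gamma}v_L$ are at most $2^\gamma$ times those at level $L-1$. Thus, for all $\ell\le L$,

$$
h_\ell^{-\gamma}u_\ell\lesssim\varepsilon_j^{-\chi_u},\qquad h_\ell^{-\gamma}v_\ell\lesssim\varepsilon_j^{-\chi_v}.
$$

Both $J+1$ and $w$ are $\lesssim\ln(d/\varepsilon)$. By (10), the total cost is

$$
\lesssim\ln(d/\varepsilon)^5\sum_{j=0}^Jd(j+1)\varepsilon_j^{-\chi}\lesssim d\,(d/\varepsilon)^\chi\ln(d/\varepsilon)^{3\chi+7}.
$$

The same argument applies to the nonselective variant, where $v_\ell$ corresponds to $v^\circ$ and $\chi_u\le\chi^\circ$.

Under the last set of hypotheses, the terms containing $u_\ell$ contribute

$$
\lesssim d(d/\varepsilon)^{\chi_u}\ln(d/\varepsilon)^{3\chi_u+7}\lesssim d^3\varepsilon^{-2}.
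$$

For the other terms, write $h_\ell^{-\gamma}=(s_jx_\ell)^{-\kappa}$ with $\kappa<\rho\le1$. We have $x_{\ell_0}\gtrsim1$, and $x_\ell\le2^{-\beta(\ell-\ell_0)/2}$ for $\ell_0<\ell\le L$. Hence

$$
\sum_{\ell=\ell_0}^L(\ell-\ell_0+1)^2h_\ell^{-\gamma}v_\ell\lesssim\varepsilon_j^{-2}s_j^{\rho-\kappa}.
$$

These terms contribute $\lesssim d^3\varepsilon^{-2}\sum_j(j+1)^72^{-j(\rho-\kappa)}\lesssim d^3\varepsilon^{-2}$. ∎

*Remark 2.2.* The grids were chosen to shorten the proof, and their size is exponential in $d$. For $d=1$ and $r\ge1$, the arithmetic work can be kept within a logarithmic factor of the sampling cost. Use grids of spacing $s_j/8$, and replace the final rounding by piecewise polynomial interpolation of degree $k-m$, whose error is $\mathcal O(s_J^{r-m})$. Then $n\lesssim N$, and each computed value lies in the support of $\mathcal O(1)$ functions $g_\theta$. The proof needs $M_A$ only up to constant factors. Such an approximation takes $\mathcal O(j+1)$ operations, using cumulative counts to find the number of active nodes within dyadic distances.

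## 3. Optimality of the estimators

Both exponents in Theorem 2.3 are optimal, provided that $K$ is large enough for the class to contain the examples below.

**Theorem 3.1.** *There exist $K_0,\varepsilon_0>0$, depending only on $p$, $r$, and $m$, such that for the hierarchies satisfying Assumption A1 with $K\ge K_0$, all $d\in\mathbb N$, and $0<\varepsilon<\varepsilon_0$,*

$$
\mathfrak C(\varepsilon)\gtrsim\varepsilon^{-\chi},\qquad \mathfrak C^\circ(\varepsilon)\gtrsim\varepsilon^{-\chi^\circ}.
$$

*Proof.* Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $|\psi|,|\psi'|\le1/4$, and let $c_1=\|\psi^{(m)}\|_\infty/20$. Fix $\varepsilon\in(0,1)$, an admissible pair $(s,h)$, and an algorithm with $\operatorname{MSE}\le(c_1\varepsilon)^2$ on the class. We show that its worst-case cost is $\gtrsim h^{-\gamma}\max(u,v)$, and $\gtrsim h^{-\gamma}v^\circ$ if it is nonselective. The theorem then follows from (3) by rescaling $\varepsilon$.

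*Step 1: The hierarchies.* Let first $d=1$. Consider the cells

$$
I_i=[(i-1)\omega,(i-1)\omega+s),\qquad i\in\mathbb Z .
$$

They are disjoint because $s\le\omega$, and those with $1\le i\le\lfloor1/\omega\rfloor$ lie in $\Theta$. At most $5/\omega$ cells meet $[-1,2]$. Let $X$ have mass $\omega/5$, spread uniformly, on each of these, and its remaining mass at the point $4$.

The CDF $F_*$ of $X$ satisfies (iii) with an absolute constant. If $r\ge1$, then $\omega=s$ and $F_*$ is affine on $[-1,2]$. If $r<1$, a subinterval of $[-1,2]$ of length $t\le s$ has mass at most $t\omega/s\le t^r$. A subinterval of length $t>s$ has mass at most $(t+2\omega)/5\lesssim t^r$.

We shall construct laws $\mathbb P_*$ and $\mathbb P_i$, $1\le i\le\lfloor1/\omega\rfloor$, of a pair $(X,Q)$ with the following properties:

(a) The law of $X$ is always as above, and $\mathbb E(|Q-X|^p)^{1/p}\le C_ph^{\beta/2}$, where $C_p$ depends only on $p$.

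(b) The CDF of $Q$ is $F_*$ under $\mathbb P_*$. Under $\mathbb P_i$ it is
$$
F_i(y)=F_*(y)+\frac\mu5\,\psi\Big(\frac{y-(i-1)\omega}s\Big).
$$

(c) The conditional laws of $Q$ given $X=y$ under $\mathbb P_*$ and $\mathbb P_i$ agree for $y\notin I_i$. For $y\in I_i$, the Kullback–Leibler divergence of the former from the latter is at most a number $\mathcal D$.

Define $Q_\ell:=X$ if $h_\ell>h$, and $Q_\ell:=Q$ otherwise. These hierarchies satisfy Assumption A1 with a suitable $K_0$. Hypothesis (i) follows from $\|F_i-F_*\|_{L^1}\le\mu s\le h^\alpha$, hypothesis (ii) from (a), and hypothesis (iii) from $\mu\le s^r$.

For $d>1$, append $d-1$ coordinates equal to $-1$. This multiplies the CDFs of $z(\vartheta,Q)$ and $z(\vartheta,Q_\ell)$ by a common indicator function that equals $1$ on $[-1,\infty)$. All the bounds are therefore preserved.

*Step 2: Change of measure.* By (b), $\sup_\Theta|F_i^{(m)}-F_*^{(m)}|=4c_1\varepsilon$. Chebyshev's inequality shows that the event

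$$
B=\Big\{\sup_\Theta|\hat F-F_*^{(m)}|<2c_1\varepsilon\Big\}
$$

satisfies $\mathbb P_*(B)\ge3/4$ and $\mathbb P_i(B)\le1/4$.

Call a query *fine* if $h_\ell\le h$. Let $N_i$ be the number of copies with $X\in I_i$ that receive a fine query. Condition on the seed and on the values of $X$ for all copies, whose joint law is the same under both measures. An answer then has different conditional laws only if it is the first fine answer for a copy with $X\in I_i$. By the chain rule, the divergence between the laws of these data together with the first $t$ answers is at most $\mathcal D\,\mathbb E_*N_i$.

Apply Pinsker's inequality to the event that the algorithm stops within $t$ queries and $B$ occurs, and let $t\to\infty$. This gives $1/2\le(\mathcal D\,\mathbb E_*N_i/2)^{1/2}$, that is, $\mathbb E_*N_i\ge1/(2\mathcal D)$. Summing over the $\lfloor1/\omega\rfloor$ cells, we obtain

$$
\mathbb E_*(\text{cost})\gtrsim\frac{h^{-\gamma}}{\omega\mathcal D}.\tag{16}
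$$

For a nonselective algorithm, (16) requires only the single alternative $\mathbb P_1$. Indeed, each query concerns a fresh copy, so $\mathbb E_*N_1$ equals $\omega/5$ times the expected number of fine queries.

It remains to construct the laws. Put $a:=\mu/\omega\le1$. For $0\le b\le2$, the map $T_b(t):=t+b\psi(t)$ is an increasing diffeomorphism of $[0,1]$. Its inverse moves points by at most $b/4$ and sends the uniform law to the law with CDF $T_b$. Within a cell, $\tilde X,\tilde Q\in[0,1]$ denote the affinely rescaled positions of $X$ and $Q$. We set $Q=X$ wherever nothing else is specified.

*Step 3: Rare errors give the bound with $u$.* By (1), $1/\omega\le u\le1/\mu$. Thus $\pi:=1/(2\omega u)\le1/2$ and $b:=a/\pi=2\mu u\le2$.

Under $\mathbb P_*$ let $Q=X$. Under $\mathbb P_i$, if $X\in I_i$, let $\tilde Q=T_b^{-1}(\tilde X)$ with probability $\pi$, independently of $\tilde X$. Property (b) holds because $\pi b=a$. Property (a) follows from

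$$
\mathbb E_i(|Q-X|^p)^{1/p}\le sb(\pi\omega)^{1/p}\le2s\mu u^{1/p'}\le2sx=2h^{\beta/2}.
$$

Property (c) holds with $\mathcal D=-\ln(1-\pi)\le1/(\omega u)$. By (16), the cost is $\gtrsim h^{-\gamma}u$.

*Step 4: Noise gives the bounds with $v$ and $v^\circ$.* Let $a\le\sigma\le1$, and declare some of the cells in $\Theta$ to be *noisy*. Let $\Lambda$ be independent of $X$ with density $e^{-|t|}/2$. Under $\mathbb P_*$, if $X$ lies in a noisy cell, let

$$
\tilde Q=\operatorname{dist}(\tilde X+\sigma\Lambda,2\mathbb Z).
$$

Then $|\tilde Q-\tilde X|\le\sigma|\Lambda|$. Given $\tilde X=t$, the density of $\tilde Q$ on $[0,1]$ is

$$
f(t,t')=\frac1{2\sigma}\sum_{l\in\mathbb Z}\big(e^{-|2l+t'-t|/\sigma}+e^{-|2l-t'-t|/\sigma}\big).
$$

This kernel is symmetric, so it preserves the uniform law. Moreover, $\ln f(t,\cdot)$ is $1/\sigma$-Lipschitz.

For a noisy cell $I_i$, obtain $\mathbb P_i$ from $\mathbb P_*$ by additionally applying $T_a^{-1}$ to $\tilde Q$ in that cell. Then (b) holds, and the conditional density becomes $f(t,T_a(t'))T_a'(t')$. The logarithm $R$ of its ratio to $f(t,t')$ satisfies

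$$
|R|\le\frac a{4\sigma}+\frac a2\le\frac a\sigma\le1 .
$$

The divergence in (c) is the conditional mean of $e^R-1-R$ under $\mathbb P_*$, so we may take $\mathcal D=a^2/\sigma^2$. Under all these laws,

$$
\mathbb E(|Q-X|^p)^{1/p}\le C_p\,s\sigma\,\mathbb P(X\text{ lies in a noisy cell})^{1/p}.\tag{17}
$$

The right-hand side of (16) is now $h^{-\gamma}\omega\sigma^2/\mu^2$.

For a general algorithm, make all cells in $\Theta$ noisy and take $\sigma=\min(1,x)$. If $x\ge a$, this choice is allowed, (17) implies (a), and (16) gives the bound $h^{-\gamma}v$. If $x<a$, then $v\le1/\omega\le u$, and Step 3 applies.

For a nonselective algorithm, make only $I_1$ noisy and take $\sigma=\min(1,x\omega^{-1/p})$. The last condition in (1) ensures $\sigma\ge a$. Again (17) implies (a), and (16) gives the bound $h^{-\gamma}v^\circ$. ∎

*Remark 3.1.* The bound for $\mathfrak C(\varepsilon)$ persists if the algorithm may choose the model inputs, as long as the dependence on these inputs is only assumed measurable. Write the hierarchy as $\Psi(y)$ with $y$ uniform on $[0,1)$. For $M\in\mathbb N$ and independent uniform variables $U_i$, set

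$$
\Psi_M(y)=\Psi\big((My+U_{\lfloor My\rfloor})\bmod1\big).
$$

Every realization of $\Psi_M$ has the law of $\Psi$, and inputs in different intervals $[i/M,(i+1)/M)$ give independent copies. Now run the algorithm with an independent copy for each new input. The probability that two distinct inputs among the first $t$ share an interval tends to zero as $M\to\infty$. Outside this event, the run can be coupled to the run on $\Psi_M$. Letting $M\to\infty$ and then $t\to\infty$ transfers the error and cost bounds to an algorithm in the sense of section 2.

## 4. Approximation of the CDF, the density, and quantiles

By Theorems 2.3 and 3.1, the exact exponents are $\chi=\max(\chi_u,\chi_v)$ and $\chi^\circ$. We evaluate them in the cases of most interest. Recall that $\kappa=2\gamma/\beta$.

**Corollary 4.1.** (a) *Let $r\ge2$ and $\max(\alpha,\gamma)\le\beta$. Then*

$$
\chi_v=2+\frac{(2m+\kappa-1)^+}{r-m},\qquad
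\chi^\circ=2+\frac{\big(2m+\kappa(1+1/p)-1\big)^+}{r-m}.
$$

*If also $\kappa\le p'$, which is automatic for $p=2$, then*

$$
\chi_u=\frac{r+\min\{\kappa(1+r/p),\ (r+1)\gamma/\alpha\}}{r-m}.
$$

(b) *Let $m=0$, $r\le1$, and $\alpha\le\beta/2$, so that the weak hypothesis adds nothing to the strong one. Then*

$$
\chi=\chi^\circ=\max\{2,\ 1+\kappa(1/r+1/p)\}.
$$

*Proof.* (a) Here $\omega=s$, $\kappa\le2$, and $h^{-\gamma}=(sx)^{-\kappa}$. Fix $s\in[\varepsilon^{1/(r-m)},1]$. As functions of $x$, the products $h^{-\gamma}v$ and $h^{-\gamma}v^\circ$ are maximal at $x=1$ and $x=s^{1/p}$, respectively. Both points are admissible, since there $x\omega^{1/p'}\ge s\ge\mu$ and $h^\alpha\ge h^\beta\ge s^3\ge\mu s$. The maxima are

$$
\varepsilon^{-2}s^{1-2m-\kappa}\qquad\text{and}\qquad\varepsilon^{-2}s^{1-2m-\kappa(1+1/p)}.\tag{18}
$$

Maximizing over $s$ gives $\chi_v$ and $\chi^\circ$.

Let $\kappa\le p'$. As $x$ decreases, $h^{-\gamma}u$ increases until $x=\mu^{1/p}$ and does not increase afterwards. This point satisfies the last condition in (1). Taking the second condition into account, the maximum over $h$ is

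$$
\mu^{-1}\min\big\{(s\mu^{1/p})^{-\kappa},\ (\mu s)^{-\gamma/\alpha}\big\}.
$$

It is largest at $s=\varepsilon^{1/(r-m)}$, where $\mu=s^r$.

(b) Put $\delta=h^{\beta/2}$ and $b=1/r+1/p$. Admissibility implies $\varepsilon^b\le\delta\le1$. Moreover,

$$
\varepsilon^2v^\circ=\min\{s^r,\ \delta^2s^{r-2-2r/p}\}\le\delta^{1/b}.
$$

Hence $\chi^\circ\le\max(2,1+\kappa b)$. The pair given by $s=\varepsilon^{1/r}$ and $\delta=\varepsilon^b$ is admissible and has $u=1/\varepsilon$, so $\chi_u\ge1+\kappa b$. The claim follows from $2\le\chi\le\chi^\circ$. ∎

The next result says when the CDF has the same cost exponent as under exact sampling.

**Corollary 4.2.** *Let $m=0$ and $r\ge2$, with arbitrary $\alpha$ and $d$. Then*

$$
\chi=2\iff\beta\ge2\gamma,\qquad\qquad \chi^\circ=2\iff\beta\ge2(1+1/p)\gamma .
$$

*If $\beta>2\gamma$, then $\mathfrak C(\varepsilon)\lesssim d^3\varepsilon^{-2}$.*

*Proof.* Let $\kappa\le1$. Omitting the second condition in (1) can only increase the maxima, so the expressions (18) are upper bounds for every $\alpha$. In the same way,

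$$
\chi_u\le1+\kappa(1/r+1/p)\le1+\kappa .
$$

This proves that both conditions are sufficient, and the last claim follows from Theorem 2.3.

For necessity, let the rates be arbitrary and take $s=\varepsilon^a$ with $a>0$ small. The choices $x=1$ and $x=s^{1/p}$ are then admissible and give the values (18). These exceed $\varepsilon^{-2}$ if $\kappa>1$ and $\kappa(1+1/p)>1$, respectively. ∎

In particular, for $r\ge2$ and $\gamma\le\beta<2\gamma$, the CDF is more expensive by a power of $\varepsilon^{-1}$ than the expectation of a bounded Lipschitz function, whatever algorithm is used.

### 4.1. Estimating quantiles

Let $d=1$ and define $q_\tau:=\inf\{\vartheta\in\Theta:F(\vartheta)\ge\tau\}$, with $\inf\emptyset:=1$. This is the $\tau$-quantile clipped to $\Theta$. Inverting an approximate CDF, as in [16, Proposition 4.2], gives the optimal exponent when all probability levels are wanted.

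**Corollary 4.3.** *Let $d=1$, $m=0$, $r\ge1$, and $0<f_0\le1/10$. Restrict the class to hierarchies with $F'\ge f_0$ almost everywhere on $\Theta$. Then the bounds of Theorems 2.3 and 3.1 also hold for the error criterion*

$$
\mathbb E\Big(\sup_{0<\tau<1}|\hat q_\tau-q_\tau|^2\Big)\le\varepsilon^2,
$$

*with constants that may depend on $f_0$.*

*Proof.* Define $\hat q_\tau$ from $\hat F$ in the same way as $q_\tau$ from $F$. If $\sup_\Theta|\hat F-F|\le\delta$, then $q_{\tau-\delta}\le\hat q_\tau\le q_{\tau+\delta}$. Since $\tau\mapsto q_\tau$ is $1/f_0$-Lipschitz on $\mathbb R$, the upper bounds follow.

The CDFs in the proof of Theorem 3.1 have densities at least $3/20$ on $\Theta$. Since $F_*$ has slope $1/5$, the quantile functions of $F_*$ and $F_i$ are at uniform distance $5\sup_\Theta|F_i-F_*|$. The same testing argument gives the lower bounds. ∎

### 4.2. Unknown regularity

The adaptive algorithms of [3, 12] estimate the interpolation error from the samples. One may hope for a method that guarantees the tolerance without a known bound on higher derivatives and still becomes cheaper when these are small. The next result rules this out uniformly over the smoothest hierarchies.

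**Corollary 4.4.** *Let $d=1$, $m=0$, $r=1$, $K\ge K_0$, and $\varepsilon<\varepsilon_0$, and let $\chi_1$ be the corresponding exponent $\chi$. Suppose that an algorithm achieves $\operatorname{MSE}\le\varepsilon^2$ for every hierarchy that satisfies Assumption A1 and has $F\in C^\infty(-1,2)$. Then its expected cost is $\gtrsim\varepsilon^{-\chi_1}$ for one such hierarchy, depending on $\varepsilon$, in which $Q$ and all $Q_\ell$ have the same affine CDF on $(-1,2)$.*

*Proof.* For $r=1$, all CDFs in the proof of Theorem 3.1 are smooth on $(-1,2)$. The cost in (16) is incurred under $\mathbb P_*$, where every level has the CDF $F_*$. ∎

For example, take $p=2$ and $(\alpha,\beta,\gamma)=(1,2,1)$. The admissible pair $s=\varepsilon$, $h=\varepsilon^{3/2}$ gives $\chi_1\ge5/2$. A known Lipschitz constant for the density lowers the exponent to $2$ by Corollary 4.2.

### 4.3. Examples

The table compares sampling cost exponents for the CDF with $p=2$ and integer $r\ge3$. The first row has the rates typical of the Euler–Maruyama scheme. The other two have the rates of the Milstein and Poisson examples in [16]. The column for [12] evaluates Theorem 3 of that paper under Assumption A1.

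| $(\alpha,\beta,\gamma)$ | Antiderivative [16] | Smoothing [12] | Best nonselective, $\chi^\circ$ | Best possible, $\chi$ |
|---|---|---|---|---|
| $(1,1,1)$ | $2+2/r$ | $2+2/r$ | $2+2/r$ | $2+1/r$ |
| $(1,2,1)$ | $2+2/r$ | $2+1/r$ | $2+0.5/r$ | $2$ |
| $(2,4,2.4)$ | $2+2/r$ | $2+1.2/r$ | $2+0.8/r$ | $2+0.2/r$ |

The last column is the same for every $p\ge2$. Indeed, it equals $\chi_v$, which does not depend on $p$, and increasing $p$ can only shrink the class. By Corollary 4.1, $\chi^\circ$ decreases to this value as $p\to\infty$. With higher moments, the gain over the earlier bounds thus remains, while less of it requires selection.

## 5. Conclusion

Under weak, strong, and cost rate hypotheses and a Hölder bound on the CDF, we have determined the exact exponent of the worst-case sampling cost of uniform approximation. We did so both for arbitrary and for nonselective algorithms. For the CDF the exponents do not depend on the dimension of the output. With a mean square strong error bound and $r\ge2$, the exponent $2$ requires $\beta\ge2\gamma$ in general and $\beta\ge3\gamma$ without selection, and both conditions are sufficient.

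Several questions remain. We have not optimized the logarithmic factors or the powers of $d$, and we have not tested the estimator numerically. For $d>1$, the analysis covers only derivatives along the diagonal, so the joint density is not included, and an implementation with small arithmetic work would need an implicit representation of the active nodes. Finally, rare quantiles call for a relative error criterion, whose complexity is not determined by the present results.
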